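\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Rm}{\mathsf R}
\newcommand{\kRS}{\kappa^{\mathrm{RS}}}

\title{The Residual-Shell Bound Recovers Ricci Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ollivier--Ricci curvature (ORC) owes its geometric meaning to the fact that it recovers Ricci curvature on manifolds and on graphs sampled from them. Gu, Zhang and Sun replaced the optimal coupling in its definition by a greedy one, built shell by shell, and found the resulting lower bound accurate in experiments. Ricci curvature, however, is a vanishingly small correction to a transport cost, and greedy transport can be far from optimal. We prove that the greedy bound nevertheless recovers it. On unweighted random geometric graphs sampled from any closed manifold, with $k$-hop walks of diffusion time $t$ and enough shells, the bound equals $t\Ric(v,v)+O(t^2)$ for all large samples, however ties are broken. We also determine its error: it lies below the exact ORC by $\frac13t^2\bigl(|\Ric(v,\cdot)|^2-\Ric(v,v)^2\bigr)+o(t^2)$. This leading term vanishes identically exactly on surfaces and Einstein manifolds. The results extend to lazy walks, and to nonuniform sampling with the Bakry--\'Emery tensor in place of $\Ric$.
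\end{abstract}

\section{Introduction}

Ollivier--Ricci curvature (ORC) \cite{Oll} compares the distance between two points with the Wasserstein distance between random walks started from them. On a Riemannian manifold this comparison detects the Ricci tensor \cite{Oll,vRS}. It still does so on random geometric graphs sampled from the manifold, as shown by van der Hoorn, Lippner, Trugenberger and Krioukov \cite{HLTK}; see also \cite{GTW,ALP}. These theorems are a principal justification for reading the ORC of a network as a curvature.

Exact ORC requires solving a transport problem for each pair of vertices, and much work has gone into reducing this cost. For one-step walks there are the combinatorial bounds of Jost and Liu \cite{JL} and Kang and Park \cite{KP}, the two-sided local bounds of Micaletto and Nigrelli \cite{MN}, and an exact reduction to minimum cut \cite{Mic}. For $k$-hop walks, Gu, Zhang and Sun \cite{GZS} introduced the residual-shell (RS) lower bound. It moves as much mass as possible over distance $0$, then over distance $1$, and so on, and never revises a decision.

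The theorem of \cite{GZS} says that the RS bound is at most the ORC. Two questions remain. First, how large is the gap? Second, does the bound still measure curvature? General results on greedy matching do not settle either question. The worst-case approximation ratio is unbounded \cite{RT}, and the estimates for concave costs \cite{OS} and Poisson points \cite{HPPS} concern orders of magnitude. Here even a ratio of $1.01$ would not be enough. For walks of diffusion time $t$, curvature changes the transport cost by a factor $1+O(t)$, so the greedy coupling has to be optimal within a factor $1+o(t)$.

We answer both questions for graphs sampled from a closed manifold. For laziness $\alpha$ and nearby vertices $x,y$ in direction $v$, Theorem~\ref{thm:graph} shows that, for all large samples,
\begin{align*}
\kRS(x,y)&=(1-\alpha)\,t\Ric(v,v)+O(t^2),\\
\kappa(x,y)-\kRS(x,y)&=\frac{1-\alpha}{3}\,t^2\bigl(|\Ric(v,\cdot)|^2-\Ric(v,v)^2\bigr)+O(t^{7/3}).
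\end{align*}
The algorithm is that of \cite{GZS}, with hop distances and an arbitrary order inside each shell, run to sufficient depth. To our knowledge, this is the first convergence theorem to Ricci curvature for a proxy of ORC that solves no optimization problem. It follows from a statement about all stable couplings of two heat kernels (Theorem~\ref{thm:main}).

\section{Preliminaries}

\paragraph{The residual-shell bound.}
Let $G$ be a finite connected graph with hop distance $d_G$ and random walk matrix $P$. For $\alpha\in[0,1)$ put
\[
\mu_x^k=(1-\alpha)P^k(x,\cdot)+\alpha\delta_x,\qquad
\kappa(x,y)=1-\frac{W_1(\mu_x^k,\mu_y^k)}{d_G(x,y)}.
\]
Regard $\mu_x^k$ as supply and $\mu_y^k$ as demand. For $r=0,1,2,\dots$, the algorithm of \cite{GZS} visits the pairs $(a,b)$ with $d_G(a,b)=r$ in some order. It sends from $a$ to $b$ the smaller of the remaining supply at $a$ and the remaining demand at $b$. Run to the end, it produces a coupling $\pi$, which we call an \emph{RS coupling}. The bound of depth $l$ is
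\begin{equation}\label{eq:RS}
\kRS(x,y)=1-\frac{1}{d_G(x,y)}\Bigl(\int_{\{d_G\le l\}}d_G\,d\pi+\bar rR_l\Bigr)\le\kappa(x,y).
\end{equation}
Here $R_l=\pi\{d_G>l\}$, and $\bar r$ is the largest distance between supply and demand remaining after shell $l$ (zero if nothing remains).

\paragraph{Stable couplings.}
We use only one property of RS couplings. It is stability in the sense of Gale and Shapley \cite{GS}, which has been studied for distance preferences in \cite{HHP,HPPS,HK}.

\begin{definition}[Stable measure]
Let $(X,d)$ be a compact metric space. A finite measure $\pi$ on $X\times X$ is \emph{stable} if
\[
d(a,b')\ge\min\{d(a,b),d(a',b')\}\qquad\text{for all }(a,b),(a',b')\in\supp\pi .
\]
\end{definition}

Every RS coupling is stable. Indeed, after $(a,b')$ is visited, one of $a,b'$ is exhausted and takes no part in later shells.

If $\pi$ is a stable coupling of $\mu$ and $\nu$, the two projections of the off-diagonal part of $\supp\pi$ are disjoint. The restriction of $\pi$ to the complement of the diagonal is therefore a stable measure with marginals $(\mu-\nu)^+$ and $(\mu-\nu)^-$. We write $\|\cdot\|$ for the total variation norm.

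\paragraph{Manifolds and heat kernels.}
Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge2$ with distance $d$, and let $\psi\in C^\infty(M)$. Put
\[
L=\Delta+\langle\nabla\psi,\nabla\,\cdot\,\rangle,\qquad
\Ric_\psi=\Ric-\nabla^2\psi,\qquad
\mathcal E(v)=|\Ric_\psi(v,\cdot)|^2-\Ric_\psi(v,v)^2
\]
for unit vectors $v$. Thus $\mathcal E(v)$ is the squared norm of the restriction of $\Ric_\psi(v,\cdot)$ to $v^\perp$. Our convention for the curvature tensor is that $\langle\Rm(a,b)b,a\rangle$ is the sectional curvature for orthonormal $a,b$.

Let $p_t$ be the kernel of $e^{tL}$ with respect to $\vol$, and set
\[
\mu_x^t=(1-\alpha)\,p_t(x,\cdot)\vol+\alpha\delta_x,\qquad
\kappa_t(x,y)=1-\frac{W_1(\mu_x^t,\mu_y^t)}{d(x,y)} .
\]
For nearby $x\ne y$, we always denote their midpoint by $o$, and the unit vector at $o$ pointing to $x$ by $v$.

We need the Minakshisundaram--Pleijel expansion \cite[Theorem 2.30]{BGV}, applied to the Schr\"odinger operator $e^{\psi/2}Le^{-\psi/2}$. There are smooth functions $u_i$ on $M\times M$, supported near the diagonal, such that for every $N$ and all sufficiently large $J$,
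\begin{equation}\label{eq:MP}
\Bigl\|p_t-(4\pi t)^{-m/2}e^{-d^2/4t}\sum_{i\le J}t^iu_i\Bigr\|_{C^3(M\times M)}=O(t^N).
\end{equation}
Near the diagonal, $u_0(x,x')=e^{(\psi(x')-\psi(x))/2}\,\Theta^{-1/2}$. Here $\Theta=1-\frac16\Ric(\xi,\xi)+O(|\xi|^3)$ is the Jacobian of $\exp_x$ at $\xi=\exp_x^{-1}x'$.

\section{Tightness of the Bound on Manifolds}

In Euclidean space, the reflection coupling \cite{LR} of two heat kernels is both stable and optimal. A general manifold has no reflections. Our idea is to give each shell its own mirror: in the shell of length $2q$, we pair the points at signed distances $\pm q$ along the normals of a hypersurface $\Sigma_q$. Any slowly varying family of hypersurfaces gives a stable pairing, and the requirement that it balance mass is a parabolic equation in $q$. We solve this equation to high order, and show that every stable coupling has nearly the cost of our solution.

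\begin{theorem}[Curvature of stable couplings]\label{thm:main}
There are $t_0,C>0$, depending only on $(M,g,\psi)$, with the following property. Let $0<t\le t_0$, $0<d(x,y)\le t^2$ and $\alpha\in[0,1)$. Let $\pi$ be any stable coupling of $\mu_x^t$ and $\mu_y^t$, and put $\kappa^\pi=1-d(x,y)^{-1}\int d\,d\pi$. Then
\begin{align}
\bigl|\kappa_t(x,y)-(1-\alpha)\,t\Ric_\psi(v,v)\bigr|&\le Ct^2,\label{eq:first}\\
\Bigl|\kappa_t(x,y)-\kappa^\pi-\frac{1-\alpha}{3}\,t^2\,\mathcal E(v)\Bigr|&\le Ct^{7/3}.\label{eq:gap}
\end{align}
\end{theorem}

The leading term in \eqref{eq:first} is the familiar one \cite{vRS,Oll,ALP}, and the new statement is \eqref{eq:gap}. We begin with a comparison lemma. It is a quantitative form of the counting argument behind the uniqueness of stable allocations \cite{HHP,HK}.

Let $A^+,A^-$ be compact subsets of a compact metric space $X$, and let $T:A^+\to A^-$ be a homeomorphism. Put $\tau^+(a)=d(a,Ta)$ and $\tau^-(b)=d(T^{-1}b,b)$. Call $T$ \emph{strictly stable} if
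\begin{equation}\label{eq:strict}
d(a,b)>\min\{\tau^+(a),\tau^-(b)\}\qquad\text{for all }a\in A^+,\ b\in A^-\text{ with }b\ne Ta .
\end{equation}

\begin{lemma}[Comparison of residual masses]\label{lem:comp}
Let $\gamma$ be a finite measure on the graph of a strictly stable $T$, with marginals $\tilde\mu,\tilde\nu$. Let $\pi$ be stable with marginals $\mu,\nu$, and put $\epsilon=\|\mu-\tilde\mu\|+\|\nu-\tilde\nu\|$. Then
\[
\bigl|\pi\{d>r\}-\gamma\{d>r\}\bigr|\le3\epsilon\qquad\text{for every }r\ge0 .
\]
\end{lemma}

\begin{proof}
Let $K$ be the set of $a\in A^+$ such that $\tau^+(a)\le r$ and $d(a,b)>\tau^+(a)$ for some $(a,b)\in\supp\pi$. This set is $\sigma$-compact. Put $K'=K\cup(X\setminus A^+)$. We claim that
\begin{equation}\label{eq:claim}
(a,b)\in\supp\pi,\quad b\in TK\qquad\Longrightarrow\qquad d(a,b)\le r,\quad a\in K'.
\end{equation}
Write $b=Ta_0$ with $a_0\in K$, and choose $(a_0,b_0)\in\supp\pi$ with $d(a_0,b_0)>d(a_0,b)$. Stability gives $d(a,b)\le d(a_0,b)=\tau^-(b)\le r$. If $a\in A^+$ and $a\ne a_0$, then \eqref{eq:strict} forces $\tau^+(a)<d(a,b)\le r$, so $a\in K$. This proves \eqref{eq:claim}.

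Let $E=K'\times(X\setminus TK)$. By \eqref{eq:claim} and the identity $\tilde\mu(K')=\tilde\nu(TK)$,
\[
\pi(E)=\mu(K')-\nu(TK)\le\epsilon .
\]
Now let $(a,b)\in\supp\pi\setminus E$.

Suppose that $a\in A^+$ and $\tau^+(a)\le r<d(a,b)$. Then $a\in K$, hence $b\in TK$, which contradicts \eqref{eq:claim}. Therefore
\[
\pi\{d\le r\}\ge\mu\{\tau^+\le r\}-\epsilon\ge\gamma\{d\le r\}-2\epsilon .
\]
Suppose that $b\in A^-$ and $d(a,b)\le r<\tau^-(b)$. Then $b\notin TK$, hence $a\in A^+\setminus K$. Also $b\ne Ta$, so \eqref{eq:strict} gives $\tau^+(a)<d(a,b)\le r$. This puts $a$ in $K$, a contradiction. Therefore
\[
\pi\{d>r\}\ge\nu\{\tau^->r\}-\epsilon\ge\gamma\{d>r\}-2\epsilon .
\]
The total masses of $\pi$ and $\gamma$ differ by at most $\epsilon$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
\eta=\sqrt{2t},\qquad \Lambda=\log(1/\eta),\qquad s=d(x,y)/\eta\le\eta^3 .
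\]
We write $\Ot(\eta^j)$ for a quantity bounded by $C\eta^j\Lambda^C$, with $C$ depending only on $(M,g,\psi)$. For the rest of the proof, all distances are divided by $\eta$. Thus $d(x,y)=s$ and $M$ has diameter $O(1/\eta)$. Let $B(c)$ be the open ball of radius $c$ about $o$. For small $t$, the ball $B(9\Lambda)$ is geodesically convex.

\medskip
\textit{Step 1: Expansion of the mass to be transported.}
Identify $T_oM$ with $\mathbb R^m$ by an orthonormal basis whose first vector is $e=v$. Use the chart
\[
z\longmapsto\exp_o(\eta z+\eta^2\beta),\qquad \beta=\tfrac12\nabla\psi(o),\qquad z=(r,w)\in\mathbb R\times\mathbb R^{m-1}.
\]
In this formula, and in all tensors evaluated at $o$, we use the original metric. The rescaled metric has a Taylor expansion in $\eta$ whose coefficients are polynomials in $z$:
\begin{equation}\label{eq:metric}
g_z(\xi,\xi)=|\xi|^2-\tfrac{\eta^2}{3}\langle\Rm(\xi,z)z,\xi\rangle+\cdots .
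\end{equation}
It is invariant under $(\eta,z)\mapsto(-\eta,-z)$. Let $\varphi$ denote the standard Gaussian density, in the dimension indicated by its argument, and put
\[
\sigma=s^{-1}\bigl(p_t(x,\cdot)-p_t(y,\cdot)\bigr)\vol .
\]
By \eqref{eq:MP}, the third derivatives of $p_t$ in its first variable have $L^1$ norm $O(\eta^{-3})$ in the original metric. So the central difference $\sigma$ is within $O(s^2)$ of $\eta\,\partial_vp_t(o,\cdot)\vol$ in total variation. Applying \eqref{eq:MP} to first derivatives along the segment from $y$ to $x$ gives
\begin{equation}\label{eq:tail}
|\sigma|\bigl(M\setminus B(\Lambda/2)\bigr)=O(\eta^N)\qquad\text{for every }N .
\end{equation}

In our chart, the approximation \eqref{eq:MP} to $p_t(o,\cdot)\vol$ has Lebesgue density
\[
\varphi(z)\bigl(1+\eta^2(\Gamma(z,z)-\tr\Gamma)+\cdots\bigr),\qquad \Gamma=\tfrac14\nabla^2\psi-\tfrac1{12}\Ric .
\]
The shift by $\beta$ has cancelled the term of order $\eta$, and the constant $-\tr\Gamma$ is forced by the total mass being one. Applying $\eta\,\partial_v$ multiplies this density by $r-\frac{\eta^2}{6}\Ric(e,z)+\cdots$. Hence
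\begin{equation}\label{eq:sigma}
\|\sigma-\varphi Q\,dz\|_{B(9\Lambda)}=\Ot(\eta^5),\qquad Q=r+\eta^2Q_2+\eta^3Q_3+\eta^4Q_4,
\end{equation}
where the $Q_j$ are polynomials independent of $\eta$ and $s$, and
\begin{equation}\label{eq:Q2}
Q_2(z)=r\bigl(\Gamma(z,z)-\tr\Gamma\bigr)-\tfrac16\Ric(e,z).
\end{equation}
The differentiated density changes sign under $(\eta,z)\mapsto(-\eta,-z)$, so $Q_3$ is an even function of $z$.

\medskip
\textit{Step 2: A family of strictly stable maps.}
Let $\mathcal P$ be the algebra of functions of $(q,w)\in[0,\infty)\times\mathbb R^{m-1}$ that are polynomial in $w$, with coefficients that are smooth in $q$ and grow at most polynomially together with all their derivatives. Let
\[
h=\eta^2h_2+\eta^3h_3+\eta^4h_4,\qquad h_j\in\mathcal P .
\]
For $0\le q\le\Lambda$, let $\Sigma_q$ be the hypersurface $\{r=h(q,w)\}$. Let $\Phi_q(r,w)$ be the point reached at time $r$ by the unit speed geodesic that leaves $(h(q,w),w)$ normally to $\Sigma_q$, on the side of $e$.

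In normal coordinates, the exponential map is $(p,\xi)\mapsto p+\xi$ up to terms of third order. Taylor's theorem therefore gives, for $|r|,|w|\le10\Lambda$,
\begin{equation}\label{eq:Phi}
\Phi_q(r,w)=(r,w)+\sum_{j=2}^4\eta^jX_j+\Ot(\eta^5),\qquad X_j=Y_j+(h_j,\,-r\nabla_wh_j).
\end{equation}
The error bound also holds for first and second derivatives in $(q,r,w)$. Here $Y_2,Y_3$ are polynomial in $z$ and independent of $h$, while $Y_4$ is polynomial in $z$, $h_2$ and $\nabla_wh_2$. By the symmetry of \eqref{eq:metric}, $Y_3$ is even.

Thus $\Phi_q$ is a diffeomorphism onto a set containing $B(9\Lambda)$. Let $f_q$ be the first coordinate of its inverse. By the Gauss lemma, $|\nabla f_q|=1$, and the gradient lines of $f_q$ are the geodesics $r\mapsto\Phi_q(r,w)$. On $B(9\Lambda)$ we therefore have $f_q(a)-f_q(b)\le d(a,b)$, with equality only if $a$ and $b$ lie on one such geodesic. Moreover, $|\partial_qf_q|=\Ot(\eta^2)\le\frac12$.

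On the cylinder $Z=\{|r|\le\Lambda,\ |w|\le\Lambda\}$ define
\[
\Psi(r,w)=\Phi_{|r|}(r,w).
\]
The map $\Psi-\mathrm{id}$ and its Lipschitz constant are $\Ot(\eta^2)$. Hence $\Psi$ is bi-Lipschitz and $B(\Lambda/2)\subset\Psi(Z)\subset B(2\Lambda)$. The map
\begin{equation}\label{eq:T}
T:\Psi(q,w)\longmapsto\Psi(-q,w),\qquad q\ge0,
\end{equation}
moves $\Psi(q,w)$ by exactly $2q$.

We check that $T$ is strictly stable. Let $a=\Psi(q,w)$ and $b=\Psi(-q',w')$ with $0\le q\le q'$; the other case is symmetric. Then
\[
d(a,b)\ge f_q(a)-f_q(b)\ge q+q'-\tfrac12(q'-q)\ge2q .
\]
Equality throughout forces $q'=q$ and then $w'=w$, that is, $b=Ta$.

\medskip
\textit{Step 3: Balancing the mass.}
Let $D=((\varphi Q)\circ\Psi)\det\nabla\Psi$ be the density on $Z$ of the pullback of $\varphi Q\,dz$. By \eqref{eq:Phi}, on each side of $\{r=0\}$,
\begin{equation}\label{eq:D}
D=\varphi\Bigl(r+\sum_{j=2}^4\eta^jD_j+\Ot(\eta^5)\Bigr),\qquad
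\varphi D_j=\varphi Q_j+\dv(r\varphi X_j)\quad(j=2,3),
\end{equation}
where we substitute $q=|r|$ in $X_j$ before differentiating. For $j=4$ the same formula holds with additional terms determined by $Q_2$ and $X_2$.

The contribution of $h_j$ to $D_j$ is even in $r$. Indeed,
\[
\varphi^{-1}\dv\bigl(r\varphi\,(h_j,-r\nabla_wh_j)\bigr)=(\mathcal Ah_j)(|r|,w),
\]
where
\[
\mathcal Ah=\partial_q(qh)-q^2(h+\mathcal Hh),\qquad \mathcal H=\Delta_w-w\cdot\nabla_w .
\]
Consequently, for $q>0$,
\begin{equation}\label{eq:defect}
\frac{D(q,w)+D(-q,w)}{2\varphi(q,w)}=\sum_{j=2}^4\eta^j(\mathcal Ah_j+S_j)+\Ot(\eta^5).
\end{equation}
Here $S_2,S_3\in\mathcal P$ do not depend on $h$, and $S_4\in\mathcal P$ depends on $h$ only through $h_2$.

Since $\sigma(M)=0$, equations \eqref{eq:tail} and \eqref{eq:sigma} give $\int_ZD=\Ot(\eta^5)$ for every choice of the $h_j$. Letting $\eta\to0$, we see that each coefficient in \eqref{eq:defect} has Gaussian integral zero. Taking $h_j=0$ gives
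\begin{equation}\label{eq:mean}
\int_0^\infty\!\!\int_{\mathbb R^{m-1}}S_j\,\varphi\,dw\,dq=0 .
\end{equation}
We now make two different choices of hypersurfaces.

\emph{Balance on every shell.} We solve $\mathcal Ah_j=-S_j$ successively for $j=2,3,4$. Expand $-S_j$ in Hermite polynomials of $w$; the operator $\mathcal H$ acts as $-i$ on those of degree $i$. Let $F(q)$ be a coefficient of degree $i$, and write the corresponding coefficient of $h_j$ as $u(q)/q$. The equation becomes $u'+(i-1)qu=F$, and we take
\[
u(q)=\int_0^qe^{-(i-1)(q^2-p^2)/2}F(p)\,dp .
\]
This grows at most polynomially when $i\ge1$. When $i=0$, condition \eqref{eq:mean} turns it into $-\int_q^\infty e^{(q^2-p^2)/2}F(p)\,dp$, which also grows at most polynomially. The differential equation gives the same for all derivatives, and $u(q)/q=\int_0^1u'(\theta q)\,d\theta$ is smooth at $0$. So $h_j\in\mathcal P$.

From now on $h,\Phi_q,f_q,\Psi,T,D$ refer to this choice, for which
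\begin{equation}\label{eq:balance}
D(q,w)+D(-q,w)=\Ot(\eta^5)\,\varphi(q,w).
\end{equation}

\emph{Balance on every ray.} If $h^*$ depends on $w$ alone, then $\int_0^\infty\mathcal Ah^*\,\varphi(q)\,dq=-\frac12\mathcal Hh^*$. By \eqref{eq:mean}, we can successively find polynomials $h_j^*(w)$ with
\[
\mathcal Hh_j^*=2\int_0^\infty S_j\,\varphi(q)\,dq,
\]
where $S_4$ is now formed from $h_2^*$. Write $\Phi^*,f^*,D^*$ for the objects attached to this single hypersurface. Then
\begin{equation}\label{eq:ray}
\int_{-\Lambda}^{\Lambda}D^*(r,w)\,dr=\Ot(\eta^5)\qquad(|w|\le\Lambda).
\end{equation}

As $o$ and the basis vary, the functions $S_j,h_j,h_j^*$ range over bounded subsets of fixed finite-dimensional spaces, provided we take each $h_j^*$ of Gaussian mean zero. All the estimates are therefore uniform.

\medskip
\textit{Step 4: The leading coefficients.}
Decompose $\Rm(e,w)w=K(w)e+V(w)$ with $V(w)\perp e$. By \eqref{eq:metric}, up to order $\eta^2$ the unit normal of $\{r=0\}$ is $e+\eta^2(\frac16K e+\frac13V)$, and the geodesic equation is $\ddot z=-\frac23\eta^2\,\Rm(z,\dot z)\dot z$. Therefore
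\begin{equation}\label{eq:Y2}
Y_2(r,w)=\Bigl(\frac r6K(w),\ \ \frac r3V(w)-\frac{r^2}{3}\Rm(w,e)e\Bigr).
\end{equation}
Only the term containing $V$ contributes to the part of $\dv(r\varphi Y_2)$ that is even in $r$. Since $w\cdot V=0$ and $\dv_wV=-\Ric(e,w)$, this part equals $-\frac13r^2\Ric(e,w)\varphi$. By \eqref{eq:Q2}, the part of $Q_2$ that is even in $r$ equals $2r^2\Gamma(e,w)-\frac16\Ric(e,w)$. Together they give
\[
S_2=-\tfrac16\Ric(e,w)-\tfrac12q^2\Ric_\psi(e,w).
\]
On functions linear in $w$ we have $\mathcal H=-1$ and $\mathcal Ah=\partial_q(qh)$. So
\begin{equation}\label{eq:h2}
h_2=\tfrac16\Ric(e,w)+\tfrac16q^2\Ric_\psi(e,w),\qquad
h_2^*=\tfrac16\Ric(e,w)+\tfrac12\Ric_\psi(e,w).
\end{equation}

\medskip
\textit{Step 5: The optimal cost.}
Divide all masses by $(1-\alpha)s$. Then $\mu_x^t-\mu_y^t$ becomes $\sigma+\lambda(\delta_x-\delta_y)$, where $\lambda s=\alpha/(1-\alpha)$. A coupling whose normalized cost is $\lambda s+c$ yields the curvature value
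\begin{equation}\label{eq:convert}
(1-\alpha)(1-c).
\end{equation}
Extend $f^*$ from $B(9\Lambda)$ to a $1$-Lipschitz function on $M$, and put $I=\int f^*d\sigma$. We claim that the normalized Wasserstein distance is
\begin{equation}\label{eq:W}
\sup_{\operatorname{Lip}F\le1}\Bigl(\int F\,d\sigma+\lambda\bigl(F(x)-F(y)\bigr)\Bigr)=\lambda s+I+\Ot(\eta^5).
\end{equation}

The upper bound is the usual argument along transport rays (cf.\ \cite{FM}). Let $F$ be $1$-Lipschitz with $F(o)=0$. The function $u(r,w)=r-F(\Phi^*(r,w))$ is $O(\Lambda)$ on $Z$ and nondecreasing in $r$. The function $Q\circ\Phi^*$ is $r+\Ot(\eta^2)$ in $C^1$, so $D^*(\cdot,w)$ changes sign exactly once, from negative to positive, at some $r_0(w)$. By \eqref{eq:tail}, \eqref{eq:sigma} and \eqref{eq:ray},
\[
\int(f^*-F)\,d\sigma=\int_Z\bigl(u(r,w)-u(r_0(w),w)\bigr)D^*\,dr\,dw+\Ot(\eta^5).
\]
The integrand on the right is nonnegative. Since also $F(x)-F(y)\le s$, the upper bound follows.

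For the lower bound, put $b_0=s-f^*(x)+f^*(y)\ge0$. As $f^*=r+\Ot(\eta^2)$ in $C^1$, we have $b_0=s\,\Ot(\eta^2)=\Ot(\eta^5)$. The function
\[
F=\max\{f^*,\ f^*(x)+b_0-d(x,\cdot)\}
\]
is $1$-Lipschitz and satisfies $0\le F-f^*\le b_0$ and $F(x)-F(y)=s$. This proves \eqref{eq:W}.

Next, $I=\int_ZrD^*+\Ot(\eta^5)$. Integrating by parts in \eqref{eq:D}, the coefficient of $\eta^j$ in $I$, for $j=2,3$, is
\[
\int r\,\bigl(Q_j-e\cdot Y_j-h_j^*(w)\bigr)\varphi\,dz .
\]
The term with $h_j^*$ vanishes. For $j=3$ the rest vanishes too, because $Q_3$ and $Y_3$ are even. For $j=2$, equations \eqref{eq:Q2} and \eqref{eq:Y2} give $2\Gamma(e,e)-\frac16\Ric(e,e)-\frac16\Ric(e,e)=-\frac12\Ric_\psi(e,e)$. Hence
\[
I=1-t\Ric_\psi(v,v)+O(t^2).
\]
Together with \eqref{eq:convert} and \eqref{eq:W}, this proves \eqref{eq:first}.

\medskip
\textit{Step 6: The cost of a stable coupling.}
Letting $q\downarrow0$ in \eqref{eq:balance} gives $Q(\Psi(0,w))=\Ot(\eta^5)$. Since $r\mapsto Q(\Psi(r,w))$ is increasing, the negative part of $D(q,w)$ is $\Ot(\eta^5)$ for $q>0$. By \eqref{eq:balance}, it follows that
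\begin{equation}\label{eq:signs}
D^-(q,w),\qquad D^+(-q,w),\qquad D^-(-q,w)-D^+(q,w)
\end{equation}
are all $\Ot(\eta^5)$ for $q>0$.

Let $\Omega$ be the compact set of $(q,w)\in Z$ with $q\ge0$ for which neither of the points $\Psi(\pm q,w)$ lies in $B(2s)$. The last condition removes a set of volume $O(s^m)=O(\eta^6)$. Let $\gamma$ be the image of $D^+(q,w)\,dq\,dw$ on $\Omega$ under
\[
(q,w)\longmapsto\bigl(\Psi(q,w),\Psi(-q,w)\bigr).
\]
By \eqref{eq:tail}, \eqref{eq:sigma} and \eqref{eq:signs}, the marginals of $\gamma$ are within $\Ot(\eta^5)$ of $\sigma^+$ and $\sigma^-$ in total variation.

Restrict the map \eqref{eq:T} to $\Psi(\Omega)$ and extend it by $Tx=y$. It remains strictly stable, since all the other points involved are at distance more than $s$ from $x$ and from $y$. The normalized off-diagonal part $\hat\pi$ of $\pi$ is stable, with marginals $\sigma^++\lambda\delta_x$ and $\sigma^-+\lambda\delta_y$. So Lemma~\ref{lem:comp} applies to $\hat\pi$ and $\gamma+\lambda\delta_{(x,y)}$ with $\epsilon=\Ot(\eta^5)$.

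Integrate the conclusion of the lemma over $0\le r\le4\Lambda$. Longer pairs do not occur in $\gamma$, and by \eqref{eq:tail} they contribute $O(\eta^5)$ to the cost of $\hat\pi$. Thus
\begin{equation}\label{eq:costs}
\int d\,d\hat\pi=\lambda s+\int d\,d\gamma+\Ot(\eta^5).
\end{equation}

It remains to compare the cost of $\gamma$ with $I$. From the marginals of $\gamma$,
\[
\int\bigl(f^*(a)-f^*(b)\bigr)\,d\gamma=I+\Ot(\eta^5).
\]
By \eqref{eq:Phi} and \eqref{eq:h2}, for each fixed $q$,
\[
f^*-f_q=\eta^2\,\frac{q^2-3}{6}\,\Ric_\psi(e,w)+\Ot(\eta^3)\qquad\text{in }C^1(B(9\Lambda)).
\]
Let $a=\Psi(q,w)$ and $b=\Psi(-q,w)$. Both $\nabla f^*$ and $\nabla f_q$ are unit vectors, so integration along $r\mapsto\Phi_q(r,w)$ gives
\begin{align*}
d(a,b)-\bigl(f^*(a)-f^*(b)\bigr)
&=\frac12\int_{-q}^q|\nabla f^*-\nabla f_q|^2\,dr\\
&=\eta^4\,\frac{q(q^2-3)^2}{36}\,\mathcal E(v)+\Ot(\eta^5).
\end{align*}
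Finally, $D^+=(q+\Ot(\eta^2))\varphi$ on $\Omega$, and
\[
\int_0^\infty q^2(q^2-3)^2\varphi(q)\,dq=\tfrac12(15-18+9)=3 .
\]
Hence
\[
\int d\,d\gamma=I+\frac{\eta^4}{12}\,\mathcal E(v)+\Ot(\eta^5)=I+\frac{t^2}{3}\,\mathcal E(v)+O(t^{7/3}).
\]
Combining this with \eqref{eq:convert}, \eqref{eq:W} and \eqref{eq:costs} proves \eqref{eq:gap}.
\end{proof}

Formula \eqref{eq:h2} explains the gap. Optimal transport follows the normals of one hypersurface. The greedy mirror turns as the shells grow, and to leading order it agrees with the optimal one only at $q=\sqrt3$. The angle between the two is of order $t$, which is the order of the curvature itself. An error in direction, however, changes the cost only by its square.

\section{Evaluation on Random Geometric Graphs}

We now return to the algorithm. Let $x_1,x_2,\dots$ be independent points of $M$ with a smooth positive density, which we write as $e^{\psi/2}$. Let $G_n$ be the unweighted graph on $x_1,\dots,x_n$ in which two points are adjacent when their distance is at most $\varepsilon_n$. We assume that
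\[
\varepsilon_n\to0,\qquad n\varepsilon_n^{m+2}/\log n\to\infty .
\]
The algorithm sees only the abstract graph $G_n$.

\begin{theorem}[Consistency and exact error of the RS bound]\label{thm:graph}
There are $t_0,C>0$, depending only on $(M,g,\psi)$, such that the following holds almost surely. Let $0<t\le t_0$, $\alpha\in[0,1)$ and $k=\lfloor2(m+2)t/\varepsilon_n^2\rfloor$. For all sufficiently large $n$, all vertices $x,y$ of $G_n$ with $t^3\le d(x,y)\le t^2$, every order within the shells, and every depth $l\ge t^{1/3}/\varepsilon_n$,
\begin{align*}
\bigl|\kRS(x,y)-(1-\alpha)\,t\Ric_\psi(v,v)\bigr|&\le Ct^2,\\
\Bigl|\kappa(x,y)-\kRS(x,y)-\frac{1-\alpha}{3}\,t^2\,\mathcal E(v)\Bigr|&\le Ct^{7/3}.
\end{align*}
\end{theorem}

\begin{proof}
We first recall why the metric and the walk converge, and then pass to the limit in the stability condition. Write $\varepsilon=\varepsilon_n$.

\medskip
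\textit{Step 1: Convergence of the hop distance.}
By a union bound over a net, almost surely the sample is $\rho_n$-dense for large $n$, where $\rho_n=C(\log n/n)^{1/m}=o(\varepsilon)$. Cut a minimizing geodesic into pieces of length at most $\varepsilon-2\rho_n$, and move the cut points to nearby vertices. This gives $d/\varepsilon\le d_G\le\lceil d/(\varepsilon-2\rho_n)\rceil$. Hence $G_n$ is connected and
\begin{equation}\label{eq:hop}
\max_{a,b}|\varepsilon\,d_G(a,b)-d(a,b)|\to0 .
\end{equation}

\medskip
\textit{Step 2: Convergence of the $k$-hop walk.}
We use the standard pointwise consistency of graph Laplacians (cf.\ \cite{HAL}). Put $\theta=\varepsilon^2/(2(m+2))$ and let $f$ be smooth. By Taylor expansion, the average of $f-f(x)$ over the $\varepsilon$-ball about $x$, weighted by $e^{\psi/2}$, is $\theta Lf(x)+o(\theta)$ uniformly in $x$.

Given $x_i$, the variables $\mathbf 1_{\{d(x_i,x_j)\le\varepsilon\}}(f(x_j)-f(x_i))$, $j\ne i$, are independent. They are $O(\varepsilon)$ and have variance $O(\varepsilon^{m+2})$. By Bernstein's inequality, for each fixed $c>0$ their sum deviates from its mean by $cn\varepsilon^{m+2}$ with probability at most $2e^{-c'n\varepsilon^{m+2}}$. The degrees concentrate in the same way. A union bound and the Borel--Cantelli lemma show that, almost surely,
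\[
Pf=f+\theta Lf+o(\theta)
\]
uniformly on the vertices.

Apply this to a countable basis of eigenfunctions $Lf=-\zeta f$. Since $P$ contracts the supremum norm, $P^kf=(1-\zeta\theta)^kf+o(k\theta)=e^{tL}f+o(1)$. The eigenfunctions span a dense subspace of $C(M)$. So almost surely, for every $t>0$ and $f\in C(M)$,
\begin{equation}\label{eq:walk}
\max_x|P^kf(x)-e^{tL}f(x)|\to0 .
\end{equation}

\medskip
\textit{Step 3: Passage to the limit.}
Fix $t$ and $\alpha$. Suppose that the conclusion fails for infinitely many $n$, at pairs $(x^{(n)},y^{(n)})$ with RS couplings $\pi_n$. Along a subsequence, $(x^{(n)},y^{(n)})\to(x,y)$ and $\pi_n\to\pi$ weakly, with $t^3\le d(x,y)\le t^2$.

By \eqref{eq:walk}, $\pi$ is a coupling of $\mu_x^t$ and $\mu_y^t$. Every point of $\supp\pi$ is a limit of points of $\supp\pi_n$, so \eqref{eq:hop} shows that $\pi$ is stable. By \eqref{eq:hop} and the weak continuity of $W_1$ on a compact space,
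\[
\kappa(x^{(n)},y^{(n)})\to\kappa_t(x,y),\qquad
1-\frac{\int d_G\,d\pi_n}{d_G(x^{(n)},y^{(n)})}\to\kappa^\pi .
\]
The expression in parentheses in \eqref{eq:RS} differs from $\int d_G\,d\pi_n$ by at most $\bar rR_l$. Here $\varepsilon\bar r\le\operatorname{diam}M+o(1)$, and by \eqref{eq:MP},
\[
\limsup R_l\le\pi\{d\ge t^{1/3}\}=O(t^6).
\]
Truncation at depth $l$ therefore changes the curvature by $O(t^3)$ in the limit. If $C$ is large enough, this contradicts Theorem~\ref{thm:main}.
\end{proof}

In particular, $\kRS/((1-\alpha)t)$ converges to $\Ric_\psi(v,v)$, uniformly over the pairs considered, when $n\to\infty$ and then $t\to0$. The gap is $o(t^2)$ in every direction exactly when every vector is an eigenvector of $\Ric_\psi$. For uniform sampling, Schur's lemma shows that this happens exactly when $m=2$ or $M$ is Einstein. Step~3 uses only \eqref{eq:hop} and \eqref{eq:walk}, so the theorem also holds for any other sequence of graphs, weighted or not, with these two properties.

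The depth does have to grow. If $l$ stays bounded as $n\to\infty$, the first $l$ shells have Riemannian length $o(1)$. Any limits of the two residual measures then dominate $(\mu_x^t-\mu_y^t)^\pm$. By \eqref{eq:sigma}, these have mass at least $c(1-\alpha)d(x,y)/\eta$. For each fixed $N$ and small $t$, they also give positive mass to the regions $\{r>N\}$ and $\{r<-N\}$ of the chart, respectively. Thus $\liminf\varepsilon\bar r\ge N\eta$ and $\limsup\kRS\le1-c(1-\alpha)N$. At a fixed depth, such as the value $l=3$ used for short walks in \cite{GZS}, the bound tends to $-\infty$ in this limit, even on a flat torus.

\section{Concluding Remarks}

Greedy shell-by-shell transport retains the Ricci curvature that optimal transport detects. Its error is quadratic in the curvature, and we have computed the leading term. The graph theorem takes $n\to\infty$ before $t\to0$, concerns vertices many hops apart, and gives no rate in $n$. Finding such a rate remains open, as does the corresponding question for uniform measures on balls in place of $k$-hop walks.

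\begin{thebibliography}{99}

\bibitem{ALP} M.~Arnaudon, X.-M.~Li, B.~Petko, Coarse Ricci curvature of weighted Riemannian manifolds, preprint, 2023.

\bibitem{BGV} N.~Berline, E.~Getzler, M.~Vergne, \emph{Heat Kernels and Dirac Operators}, Springer, 1992.

\bibitem{FM} M.~Feldman, R.~J.~McCann, Monge's transport problem on a Riemannian manifold, \emph{Trans. Amer. Math. Soc.} 354 (2002) 1667--1697.

\bibitem{GS} D.~Gale, L.~S.~Shapley, College admissions and the stability of marriage, \emph{Amer. Math. Monthly} 69 (1962) 9--15.

\bibitem{GTW} N.~Garc\'ia Trillos, M.~Weber, Continuum limits of Ollivier's Ricci curvature on data clouds: pointwise consistency and global lower bounds, preprint, 2023.

\bibitem{GZS} X.~Gu, H.~Zhang, J.~Sun, A residual-shell-based lower bound for Ollivier--Ricci curvature, arXiv:2604.12211, 2026.

\bibitem{HK} M.-O.~Haji-Mirsadeghi, A.~Khezeli, Stable transports between stationary random measures, \emph{Electron. J. Probab.} 21 (2016).

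\bibitem{HAL} M.~Hein, J.-Y.~Audibert, U.~von Luxburg, Graph Laplacians and their convergence on random neighborhood graphs, \emph{J. Mach. Learn. Res.} 8 (2007) 1325--1368.

\bibitem{HHP} C.~Hoffman, A.~E.~Holroyd, Y.~Peres, A stable marriage of Poisson and Lebesgue, \emph{Ann. Probab.} 34 (2006) 1241--1272.

\bibitem{HPPS} A.~E.~Holroyd, R.~Pemantle, Y.~Peres, O.~Schramm, Poisson matching, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45 (2009) 266--287.

\bibitem{HLTK} P.~van der Hoorn, G.~Lippner, C.~Trugenberger, D.~Krioukov, Ollivier curvature of random geometric graphs converges to Ricci curvature of their Riemannian manifolds, \emph{Discrete Comput. Geom.} 70 (2023) 671--712.

\bibitem{JL} J.~Jost, S.~Liu, Ollivier's Ricci curvature, local clustering and curvature-dimension inequalities on graphs, \emph{Discrete Comput. Geom.} 51 (2014) 300--322.

\bibitem{KP} W.~Kang, H.~Park, Accelerated evaluation of Ollivier--Ricci curvature lower bounds: bridging theory and computation, preprint, 2024.

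\bibitem{LR} T.~Lindvall, L.~C.~G.~Rogers, Coupling of multidimensional diffusions by reflection, \emph{Ann. Probab.} 14 (1986) 860--872.

\bibitem{Mic} G.~Micaletto, The min-cut formulation of Ollivier--Ricci curvature, arXiv:2611.32528, 2026.

\bibitem{MN} G.~Micaletto, T.~Nigrelli, Local limits and fast bounds for Ollivier--Ricci curvature, arXiv:2603.13535, 2026.

\bibitem{Oll} Y.~Ollivier, Ricci curvature of Markov chains on metric spaces, \emph{J. Funct. Anal.} 256 (2009) 810--864.

\bibitem{OS} A.~Ottolini, S.~Steinerberger, Greedy matching in optimal transport with concave cost, arXiv:2307.03140, 2023.

\bibitem{RT} E.~M.~Reingold, R.~E.~Tarjan, On a greedy heuristic for complete matching, \emph{SIAM J. Comput.} 10 (1981) 676--681.

\bibitem{vRS} M.-K.~von Renesse, K.-T.~Sturm, Transport inequalities, gradient estimates, entropy and Ricci curvature, \emph{Comm. Pure Appl. Math.} 58 (2005) 923--940.

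\end{thebibliography}

\end{document}
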